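\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\m}{\mathfrak m}
\newcommand{\dd}{\mathrm d}
\newcommand{\Pb}{\overline\Phi}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\supp}{supp}

\title{Uniform Consistency of Generalized Fr\'echet Means\\ over All Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical generalized Fr\'echet means on a Heine--Borel space are known to converge uniformly over compact, dominated classes of convex losses. We extend this strong law to classes that need not be compact, dominated, or of restricted growth, including the class of all convex losses. For bounded data in a proper Hadamard space, the law holds over all convex losses if and only if a uniqueness condition is met, and connected support suffices. For unbounded data with unique population means, it forces a centre that is independent of the loss and an integral test on the tail. These two conditions are sufficient when the tail surrounds the centre. For densities proportional to $\exp(-\tau r^\beta)$ on non-compact symmetric spaces we find the exact threshold. It is $\beta>1$, $\beta>3/2$, or $\beta>2$, according to the factors of the space.
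\end{abstract}

\section{Introduction}

Let $\mu$ be a probability measure on a metric space $(\X,\rho)$, and let $\phi$ be a convex bijection of $\R_+=[0,\infty)$. The \emph{$\phi$-means} of $\mu$ are the minimizers of
\[
F^\phi(x)=\int\phi(\rho(x,y))\,\mu(\dd y).
\]
The loss $t^2$ gives the Fr\'echet mean and the loss $t$ gives the median. For bounded data, the means of $t^p$ approach the Chebyshev centres of the support as $p\to\infty$.

Aveni, Bladt and Mukherjee \cite[Theorem 3.2]{ABM} proved that on a Heine--Borel space the empirical $\phi$-means converge almost surely, uniformly over $\phi$ in a class $\Psi$. They assume that $\Psi$ is compact, that it has an integrable envelope, that the losses satisfy an exponential growth condition, and that the population means are unique. Compactness excludes the family $\{t^p:p\ge1\}$, even for bounded data. We ask what remains true without the first three assumptions, and in particular when $\Psi$ can be the class of \emph{all} convex losses. In that case every data-driven choice of loss is covered at once.

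A Glivenko--Cantelli theorem for the criteria cannot answer this question. After the sample is drawn, one can usually find a loss that is small at all observed distances and enormous just beyond them. We therefore compare the minimizers without comparing the values of the criteria.

Our results are as follows. Theorem \ref{main} is a uniform strong law for general classes on Heine--Borel spaces. It contains \cite[Theorem 3.2]{ABM} and gives uniformity over $p\in[1,\infty)$ for power means. Theorems \ref{bounded} and \ref{continuity} give necessary and sufficient conditions on Hadamard spaces, the first for bounded data and all losses, the second for a family of unbounded laws and general classes. Theorem \ref{all} shows that, for unbounded data, uniformity over all losses requires a common centre and an integral test, and gives a converse. Theorem \ref{symm} treats isotropic densities on symmetric spaces. For a density proportional to $\exp(-\tau\rho(o,\cdot)^\beta)$, uniformity over all losses holds exactly when $\beta>1$ on Euclidean and hyperbolic spaces, when $\beta>3/2$ on positive definite matrices of size at least two, and when $\beta>2$ on a cylinder.

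The proofs use two tools. The first is a compactification of the losses up to scale, whose limit points may vanish on an interval or take the value $\infty$. The second is Lemma \ref{tail}, which compares the empirical tails seen from two points simultaneously at all high levels, up to the sample maximum.

Section \ref{defs} contains the definitions and Section \ref{results} the general theorems. Section \ref{suff} proves the strong law, and Section \ref{nec} proves the characterizations. Section \ref{sym} concerns symmetric spaces, and Section \ref{disc} lists open problems.

\subsection{Literature Review}

Strong laws for a single loss go back to Ziezold \cite{Z} and to Bhattacharya and Patrangenaru \cite{BP}. Sch\"otz \cite{S22}, Evans and Jaffe \cite{EJ}, Park and Jung \cite{PJ}, and Jaffe \cite{J} extend them to general costs, weaker moments, random domains, and infinite-dimensional spaces. Besides \cite{ABM}, a uniform law over a compact family of costs was obtained by Cao \cite{Cao} for diffusion means on compact manifolds. The latest version of \cite{ABM} also has a centred variant for heavy tails, again for compact classes. That variant is complementary to our results, which use uncentred criteria.

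Kao, Xu and Zhang \cite{KXZ} study a data-driven choice of a large exponent $p$ on the line. Henze and Klatt \cite{HK} and Henze \cite{H} derive extreme-value asymptotics for smallest enclosing balls of Euclidean samples, which correspond to the endpoint $p=\infty$.

Several ideas used below are borrowed. Lemma \ref{lsc} is an epi-convergence argument of the kind used in \cite{S22}, and local envelopes go back to Wald \cite{W}. Our tail test belongs to the theory of stability of maxima of Gnedenko \cite{G}, Barndorff-Nielsen \cite{BN}, and Resnick and Tomkins \cite{RT}. Its necessity uses the independence structure of record values \cite{Sh}. The analysis of non-unique means in Hadamard spaces parallels that of Sch\"otz \cite{S25} for medians. An example on an interval in which a non-unique limiting mean destroys uniformity appears in \cite{ABM}, as does the reflection argument of Section \ref{sym}. We prove the versions that we need.

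\section{Generalized Fr\'echet Means and Limiting Losses}\label{defs}

Throughout, closed bounded subsets of $(\X,\rho)$ are compact. The Borel probability measure $\mu$ has support $K$ and is not a point mass. The variables $Y,X_1,X_2,\dots$ are independent with law $\mu$. We write $\mu_n$ for the empirical measure of $X_1,\dots,X_n$ and put $\mu_\infty=\mu$. For $n\le\infty$ and non-decreasing $\phi:\R_+\to[0,\infty]$, let
\[
F_n^\phi(x)=\int\phi(\rho(x,y))\,\mu_n(\dd y),\quad T_n(x,a)=\mu_n\{\rho(x,\cdot)>a\},\quad R_n(x)=\sup_{y\in\supp\mu_n}\rho(x,y).
\]
The index $\infty$ is omitted. Put $r_*=\inf R\in(0,\infty]$. When $R_n$ is finite, its minimizers are the \emph{Chebyshev centres} of $\mu_n$.

Let $\Phi$ be the set of convex bijections of $\R_+$, and let $\Phi_\mu$ consist of those $\phi\in\Phi$ for which $F^\phi$ is finite somewhere. For finite $\phi$, let $\m_n^\phi$ be the set of minimizers of $F_n^\phi$. With $\rho_\infty(A,B)=\sup_{x\in A}\rho(x,B)$, define for non-empty $\Psi\subseteq\Phi_\mu$ and $o\in\X$
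\[
\Delta_n(\Psi)=\sup_{\phi\in\Psi}\rho_\infty(\m_n^\phi,\m^\phi),\qquad \Delta_n^o=\sup_{\phi\in\Phi}\rho_\infty(\m_n^\phi,\{o\}).
\]
We do not need these suprema to be measurable. Convergence is proved on events of probability one, and convergence in probability is refuted on events whose probabilities are bounded below.

Let $\Pb$ be the set of convex, non-decreasing, left-continuous $\phi:\R_+\to[0,\infty]$ with $\phi(0)=0$, and put $b_\phi=\sup\{t:\phi(t)<\infty\}$. We write $\phi_k\to\phi$ if $\phi_k(t)\to\phi(t)$ for all $t\ne b_\phi$. By monotonicity, the convergence is then uniform on $[0,L]$ for $L<b_\phi$. By Helly's theorem, every sequence in $\Phi$ has a subsequence that converges in $\Pb$. The \emph{ramp losses} are $\kappa_a(t)=(t-a)_+$, $a\ge0$. Every finite $\phi\in\Pb$ is a mixture of ramps,
\begin{equation}\label{mix}
\phi=\int\kappa_a\,\lambda(\dd a),\qquad\text{where }\lambda([0,t])=\phi'_+(t).
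\end{equation}

\begin{definition}
If $K$ is bounded, $\phi\in\Pb$ is \emph{regular} if $b_\phi>r_*$ and $\phi(r_*)>0$. If $K$ is unbounded, $\phi\in\Pb$ is \emph{regular} if it is finite, is not identically zero, and $F^\phi$ is finite somewhere. A \emph{regular limit} of $\Psi$ is a regular loss that is the limit of a sequence in $\cone\Psi=\{c\chi:c>0,\ \chi\in\Psi\}$. A sequence in $\Phi$ is \emph{steep} if no subsequence converges to a regular loss after multiplication by positive constants.
\end{definition}

Every member of $\Psi$ is a regular limit of $\Psi$. For regular $\phi$, put $v_\phi=\inf F^\phi$ if $b_\phi=\infty$, and $v_\phi=\inf\{F^\phi(z):R(z)<b_\phi\}$ otherwise. In both cases let $\m^\phi=\{F^\phi\le v_\phi\}$, which agrees with the earlier definition for finite $\phi$. This set is non-empty and compact, because $F^\phi$ is lower semicontinuous and has bounded sublevel sets. If it is a singleton $\{x_\phi\}$, we say that $\phi$ has a \emph{unique mean}.

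A global envelope is replaced by the following local notion.

\begin{definition}
Let $\phi$ be a regular limit of $\Psi$. For a compact-open neighbourhood $\N$ of $\phi$, let $\psi_\N$ be the pointwise supremum of $\N\cap\cone\Psi$. For unbounded $K$, the class $\Psi$ is \emph{dominated at $\phi$} if for every $\eta>0$ there are a neighbourhood $\N$ and a non-empty open subset of $\X$ on which $F^{\psi_\N}<\infty$ and $F^\phi<v_\phi+\eta$. For bounded $K$, every class counts as dominated at each of its regular limits.
\end{definition}

Where domination fails, we need the far tail of $\mu$ to single out a point. Fix $o\in\X$, and let $D$ denote both the function $\rho(o,\cdot)$ and the variable $\rho(o,Y)$. A \emph{lower $\varepsilon$-net} is a finite set of Borel functions $h:\X\to\R_+$ such that every $x$ with $\rho(x,o)\ge\varepsilon$ satisfies $\rho(x,\cdot)\ge h$ for one of them. Put $H_h(a)=\mu\{h>a\}$.

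\begin{definition}
For bounded $K$, the measure $\mu$ is \emph{pinned at $o$} if $o$ is its only Chebyshev centre. For unbounded $K$, it is \emph{pinned at $o$} if for each $\varepsilon>0$ there is a lower $\varepsilon$-net whose members all satisfy $\E[1/H_h(D)]<\infty$.
\end{definition}

For unbounded $K$ and $\theta\ge1$, put $G_\theta(z)=\PP(D^\theta>z)$. By Lemma \ref{test}, pinning follows from the following two conditions at $o$.
\begin{itemize}
\item[$(\mathrm T_\theta)$] (Tail test.) $\displaystyle\int_0^\infty\frac{G_\theta(z+\delta)}{G_\theta(z)}\,\dd z<\infty$ for every $\delta>0$.
\item[$(\mathrm S_\theta)$] (The tail surrounds $o$.) For each $\varepsilon>0$ there are $c>0$ and a lower $\varepsilon$-net whose members satisfy $\mu\{h^\theta>z\}\ge c\,G_\theta(z-c)$ for all large $z$.
\end{itemize}
A Gaussian tail passes $(\mathrm T_1)$, whereas the tail $\exp(-a\log a)$ does not. An unbounded symmetric law on $\R$ satisfies $(\mathrm S_1)$ at $0$, with $h_\pm(y)=(|y|+\varepsilon)1\{\pm y<0\}$.

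\section{Main Results}\label{results}

\begin{theorem}\label{main}
Let $\Psi\subseteq\Phi_\mu$ be non-empty. Assume the following.
\begin{itemize}
\item[\rm(A1)] Every regular limit $\phi$ of $\Psi$ has a unique mean $x_\phi$.
\item[\rm(A2)] For every regular limit $\phi$, either $\Psi$ is dominated at $\phi$ or $\mu$ is pinned at $x_\phi$.
\item[\rm(A3)] If $\Psi$ contains a steep sequence, then $\mu$ is pinned at some point.
\end{itemize}
Then $\Delta_n(\Psi)\to0$ almost surely.
\end{theorem}

\begin{remark}
The hypotheses of \cite[Theorem 3.2]{ABM} imply (A1)--(A3). A compact class in $\Phi_\mu$ has no steep sequence, and its regular limits are the positive multiples of its members. Let $\psi$ be its envelope. Since $\inf_{\chi\in\Psi}\chi(1)>0$, the neighbourhood $\N=\{\chi:\chi(1)<\phi(1)+1\}$ has $\psi_\N\le C\psi$. Under their growth condition $F^\psi$ is finite everywhere and $F^\phi$ is continuous \cite[Lemmas 4.1 and 4.2]{ABM}, so $\Psi$ is dominated at $\phi$.
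\end{remark}

\begin{corollary}\label{powers}
Suppose that $\mu$ is pinned at some point, and that $t^p$ has a unique mean for every $p\ge p_0\ge1$. Then $\Delta_n(\{t^p:p\ge p_0\})\to0$ almost surely.
\end{corollary}

The next two theorems show that (A1) and (A2) are sharp. Recall that a Hadamard space is a complete CAT(0) space. Heine--Borel examples include Euclidean and hyperbolic spaces, positive definite matrices with the affine-invariant metric, and Billera--Holmes--Vogtmann tree space.

\begin{theorem}\label{bounded}
Let $\X$ be a Hadamard space and let $K$ be bounded. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $\Delta_n(\Phi)\to0$ almost surely.
\item[\rm(ii)] $\Delta_n(\Phi)\to0$ in probability.
\item[\rm(iii)] Every finite $\phi\in\Pb$ with $\phi(r_*)>0$ has a unique mean.
\end{itemize}
They hold if $K$ is connected. They also hold if $\X$ is a Hadamard manifold and every geodesic line is $\mu$-null.
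\end{theorem}

\begin{theorem}\label{continuity}
Let $\X$ be a Hadamard space, let $K$ be unbounded, and let $(\mathrm T_1)$ hold at every point. Suppose there is a point $o$ such that each $x\ne o$ admits $c>0$ with
\begin{equation}\label{light}
T(x,a)\ge c\,T(o,a-c)\qquad(a\ge0).
\end{equation}
Then $\mu$ is pinned at $o$. For every $\Psi\subseteq\Phi_\mu$ satisfying {\rm(A1)}, the following are equivalent.
\begin{itemize}
\item[\rm(i)] $\Delta_n(\Psi)\to0$ almost surely.
\item[\rm(ii)] $x_{\phi_k}\to x_\phi$ whenever $\phi_k\in\cone\Psi$ converge to a regular loss $\phi$.
\item[\rm(iii)] Condition {\rm(A2)} holds.
\end{itemize}
\end{theorem}

For example, let $Y=\Theta+\xi$ in $\R^d$, where $\Theta$ is bounded and $\xi$ is an independent standard Gaussian vector. Let $R_\Theta(x)$ be the largest distance from $x$ to the support of $\Theta$. Then $\log T(x,a)=-a^2/2+aR_\Theta(x)+o(a)$. The upper bound follows from the triangle inequality, and the lower bound from projecting on the direction of a farthest point. Hence Theorem \ref{continuity} and Corollary \ref{powers} apply to every such mixture, with $o$ the minimizer of $R_\Theta$.

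For unbounded data, the class of all losses imposes two further constraints.

\begin{theorem}\label{all}
Let $\X$ be geodesic, let $K$ be unbounded, and let $\mu$ have a finite first moment. Suppose that each ramp $\kappa_a$ has a unique mean $x_a$, and put $o=x_0$.
\begin{itemize}
\item[\rm(a)] For every $n$ and every sample, $\Delta_n(\Phi_\mu)\ge\frac14\sup_{a\ge0}\rho(x_a,o)$.
\item[\rm(b)] If $\Delta_n(\Phi_\mu)\to0$ almost surely, then $x_a=o$ for all $a$, and $(\mathrm T_1)$ holds at $o$.
\item[\rm(c)] If $x_a=o$ for all $a$ and $\mu$ is pinned at $o$, then $\Delta_n(\Phi_\mu)=\Delta_n^o\to0$ almost surely.
\end{itemize}
In particular, if $(\mathrm S_1)$ holds at $o$, the two conditions in {\rm(b)} are necessary and sufficient.
\end{theorem}

On the line, suppose that $0$ is the mean of every ramp. The one-sided derivatives of $F^{\kappa_a}$ at $0$ then give $\PP(Y>a)=\PP(Y<-a)$ for all but countably many $a$. So for $\X=\R$, under the hypotheses of Theorem \ref{all}, the uniform law over $\Phi_\mu$ holds if and only if $\mu$ is symmetric about its median and passes $(\mathrm T_1)$ there.

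\section{Condition Verification and Proof of Theorem \ref{main}}\label{suff}

We first give the deterministic facts about converging losses, then the probabilistic comparison of tails, and finally combine them.

\subsection{Lower Semicontinuity and Localization}

Write $\phi^L(t)=\phi(\min(t,L))$.

\begin{lemma}\label{lsc}
Let probability measures $\nu_k$ converge weakly to $\mu$, and let finite $\phi_k\in\Pb$ converge to $\phi\not\equiv0$. Put $F_k(x)=\int\phi_k(\rho(x,y))\,\nu_k(\dd y)$.
\begin{itemize}
\item[\rm(i)] If $x_k\to x$ and $L<b_\phi$, then $\int\phi_k^L(\rho(x_k,y))\,\nu_k(\dd y)\to F^{\phi^L}(x)$.
\item[\rm(ii)] If $x_k\to x$, then $\liminf F_k(x_k)\ge F^\phi(x)$.
\item[\rm(iii)] If $\limsup F_k(x_k)\le v<\infty$, then $(x_k)$ is bounded and its limit points lie in $\{F^\phi\le v\}$.
\end{itemize}
\end{lemma}

\begin{proof}
The integrands in (i) converge uniformly to a bounded continuous function, which proves (i). If $R(x)\le b_\phi$, then (ii) follows from (i) by letting $L\uparrow b_\phi$. Otherwise choose $t\in(b_\phi,R(x))$. Then $\phi_k(t)\to\infty$, while $\liminf\nu_k\{\rho(x_k,\cdot)>t\}>0$ by the portmanteau theorem. Hence $F_k(x_k)\to\infty$.

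For (iii), convexity gives $c,t_0>0$ with $\phi_k(t)\ge ct$ for $t\ge t_0$ and large $k$. Some ball $B$ has $\nu_k(B)\ge1/2$ for large $k$, and then $F_k(x_k)\ge\phi_k(\rho(x_k,B))/2$. Thus $(x_k)$ is bounded, and (ii) applies to its convergent subsequences.
\end{proof}

\subsection{Comparison of Empirical Tails}

In this subsection $K$ is unbounded.

\begin{lemma}\label{test}
If $(\mathrm T_\theta)$ holds, then for every $c>0$
\begin{equation}\label{recip}
\E\bigl[1/G_\theta(D^\theta-c)\bigr]<\infty\qquad\text{and}\qquad\lim_{z\to\infty}G_\theta(z)/G_\theta(z-c)=0.
\end{equation}
If $(\mathrm S_\theta)$ holds as well, then $\mu$ is pinned at $o$.
\end{lemma}

\begin{proof}
Write $G=G_\theta$, $Z=D^\theta$ and $\delta=c/3$. For $j\ge2$,
\[
\E\Bigl[\frac1{G(Z-c)};\ j\delta<Z\le(j+1)\delta\Bigr]\le\frac{G(j\delta)}{G((j-2)\delta)}\le\frac1\delta\int_{(j-2)\delta}^{(j-1)\delta}\frac{G(z+\delta)}{G(z)}\,\dd z.
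\]
Summing gives the first claim. The second follows from $G(z)/G(z-c)\le\E[1/G(Z-c);Z>z]$. Under $(\mathrm S_\theta)$ we have $H_h(a)\ge cG(a^\theta-c)$ for large $a$. As $H_h$ is non-increasing, $\E[1/H_h(D)]<\infty$.
\end{proof}

\begin{lemma}\label{tail}
Let $\mu$ be pinned at $o$ and let $\varepsilon>0$. There are a constant $A>0$ and an almost surely finite $n_0$ such that
\begin{equation}\label{double}
T_n(x,a)\ge2T_n(o,a)\qquad\text{whenever }n_0\le n\le\infty,\ \rho(x,o)\ge\varepsilon,\ a\ge A.
\end{equation}
For such $n$ and $x$, if $\phi\in\Pb$ is finite, $x\in\m_n^\phi$ and $F_n^\phi(x)<\infty$, then
\begin{equation}\label{conseq}
F_n^\phi(x)\le F_n^\phi(o)\le2\phi(A)\qquad\text{and}\qquad F_n^{\phi^L}(x)\le F_n^{\phi^L}(o)\quad\text{for all }L\ge A.
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{double} it suffices to prove $\mu_n\{h>a\}\ge2T_n(o,a)$ for each member $h$ of the net. Write $H=H_h$ and $D_i=\rho(o,X_i)$. We have
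\begin{equation}\label{ratio}
\PP(D\ge a)/H(a)\le\E[1/H(D);\,D\ge a]\longrightarrow0\qquad(a\to\infty).
\end{equation}
Choose $A$ with $\PP(D\ge a)\le H(a)/112$ for $a\ge A$. This settles $n=\infty$.

Let $m\ge2$, and suppose the inequality fails for some $n\in[m,2m)$ and $a\ge A$. Among the indices $i\le n$ with $D_i>a$, choose one with the smallest $D_i$. Then $D_i>A$ and
\[
V_i:=\#\{l\le m:l\ne i,\ h(X_l)>D_i\}-2\,\#\{l\le2m:l\ne i,\ D_l\ge D_i\}<2.
\]
For $I,J\in\{0,1\}$ one has $e^{-I+2J}\le1-I/2+7J$. Hence, for fixed $i\le2m$ and $d>A$, independence gives
\[
\PP(V_i<2\mid D_i=d)\le e^2\exp\bigl(-\tfrac{m-1}2H(d)+14m\,\PP(D\ge d)\bigr)\le e^2e^{-mH(d)/8}.
\]
A failure in $[m,2m)$ therefore has probability at most $2e^2\,\E[me^{-mH(D)/8}]$. Since $\sum_k2^ke^{-2^ku}\le2/u$, the sum of these bounds over $m=2^k$ is at most $32e^2\,\E[1/H(D)]<\infty$. The Borel--Cantelli lemma proves \eqref{double}.

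Now use $F_n^{\phi^L}(x)=\int_0^L\phi'(a)T_n(x,a)\,\dd a$, valid for $L\le\infty$. By \eqref{double}, $F_n^\phi(o)\le\phi(A)+F_n^\phi(x)/2<\infty$. Together with $F_n^\phi(x)\le F_n^\phi(o)$, this gives the first part of \eqref{conseq}. The integral over $[L,\infty)$ is at least as large at $x$ as at $o$, and subtracting it gives the second part.
\end{proof}

By \eqref{double} with $n=\infty$, a measure is pinned at no more than one point.

\subsection{Convergence of the Minimizers}

\begin{proof}[Proof of Theorem \ref{main}]
Fix a countable dense set $Z_0\subseteq\X$ and a countable base of the compact-open topology on $C(\R_+)$. We work on the event of probability one on which the following hold.
\begin{itemize}
\item All $X_i$ lie in $K$, and $\mu_n\to\mu$ weakly.
\item $F_n^{\psi_\N}(z)\to F^{\psi_\N}(z)$ for all $z\in Z_0$ and all basic $\N$ that meet $\cone\Psi$.
\item If $K$ is unbounded and $\mu$ is pinned, the conclusion of Lemma \ref{tail} holds for all rational $\varepsilon>0$.
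\end{itemize}
Let $n_k\to\infty$, where $n_k=\infty$ is allowed. Let $\phi_k\in\cone\Psi$ and $x_k\in\m_{n_k}^{\phi_k}$, and write $F_k=F_{n_k}^{\phi_k}$. We claim that $x_k\to x_\phi$ if $\phi_k\to\phi$ with $\phi$ regular, and that $x_k$ tends to the pinning point $o$ if $(\phi_k)$ is steep.

\emph{Case 1: $\phi$ is regular and $\Psi$ is dominated at $\phi$.} By Lemma \ref{lsc}(iii) and (A1), it is enough to show $\limsup F_k(x_k)\le v_\phi$. If $K$ is bounded and $R(z)<b_\phi$, Lemma \ref{lsc}(i) with $L=R(z)$ gives $F_k(x_k)\le F_k(z)\to F^\phi(z)$, which suffices. If $K$ is unbounded, fix $\eta>0$ and take $z\in Z_0$ in the open set given by domination. As $\N$ shrinks to $\phi$ through basic sets, $\psi_\N$ decreases to $\phi$ pointwise. By dominated convergence, $F^{\psi_\N}(z)<v_\phi+\eta$ for some basic $\N\ni\phi$. For large $k$ we then have $F_k(x_k)\le F_{n_k}^{\psi_\N}(z)<v_\phi+\eta$.

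\emph{Case 2: $\phi$ is regular, $K$ is unbounded, and $\mu$ is pinned at $o=x_\phi$.} Suppose that $\rho(x_k,o)\ge\varepsilon$ along a subsequence. By \eqref{conseq}, $F_k(x_k)\le2\phi_k(A)$ is bounded. By Lemma \ref{lsc}(iii) we may assume $x_k\to x\ne o$. Lemma \ref{lsc}(i) and \eqref{conseq} give $F^{\phi^L}(x)\le F^{\phi^L}(o)$ for all $L\ge A$. Letting $L\to\infty$ contradicts (A1).

\emph{Case 3: $(\phi_k)$ is steep and $K$ is bounded.} Rescale so that $\phi_k(r_*)=1$. Every subsequential limit $\phi$ has $b_\phi\ge r_*$, and in fact $b_\phi=r_*$, since otherwise $\phi$ would be regular. We have $F_k(x_k)\le F_k(o)\le1$. Along such a subsequence, Lemma \ref{lsc}(iii) shows that $(x_k)$ is bounded and that its limit points $x$ satisfy $F^\phi(x)\le1$. This forces $R(x)\le r_*$, so $x=o$.

\emph{Case 4: $(\phi_k)$ is steep and $K$ is unbounded.} Suppose that $\rho(x_k,o)\ge\varepsilon$ along a subsequence. Rescale so that $\phi_k(A)=1$, and pass to a further subsequence with $\phi_k\to\phi$. Either $b_\phi<\infty$, or $\phi$ is finite, non-zero and not regular. In both cases $F^\phi(o)=\infty$. But $F_k(o)\le2$ by \eqref{conseq}, contradicting Lemma \ref{lsc}(ii).

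This proves the claim. If $\Delta_n(\Psi)\not\to0$, there are $n_k\to\infty$, $\phi_k\in\Psi$ and $x_k\in\m_{n_k}^{\phi_k}$ with $\inf_k\rho(x_k,x_{\phi_k})>0$. Either $(\phi_k)$ is steep, or a rescaled subsequence converges to a regular loss. Apply the claim once to $n_k$ and once to the constant sequence $\infty$. It shows that $x_k$ and $x_{\phi_k}$ have the same limit, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{powers}]
If $K$ is unbounded, some member $h$ of a net satisfies $h\le\rho(x,\cdot)\le D+s$, where $s=\rho(x,o)$. By \eqref{ratio}, $T(o,a)/T(o,a-s)\to0$, so all moments are finite. If $p_k\to\infty$, any limit of $c_kt^{p_k}$ takes only the values $0$ and $\infty$, and is not regular. The regular limits are thus the losses $ct^p$ with $p\ge p_0$. Their criteria are continuous, and a small neighbourhood of $ct^p$ has $\psi_\N(t)\le2c(t+t^{p+1})$. Hence (A1)--(A3) hold.
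\end{proof}

\section{Necessary Conditions and Proofs of Theorems \ref{bounded}--\ref{all}}\label{nec}

We use two elementary facts.

\emph{Locality.} Let $\phi\in\Phi$, $n<\infty$ and $o\in\X$. A point $x$ with $\rho(x,o)>2R_n(o)$ is farther than $o$ from every observation. So $\m_n^\phi$ lies in the closed ball of radius $2R_n(o)$ about $o$, and depends only on the restriction of $\phi$ to $[0,3R_n(o)]$.

\emph{Perturbation.} Let $n\le\infty$, let $\phi\in\Pb$ be finite and non-zero, and let $\chi\in\Phi$. Suppose that $F_n^\phi$ and $F_n^\chi$ are finite everywhere. If $x\in\m_n^{\phi+\eta\chi}$ and $x^*\in\m_n^\phi$, then $F_n^\phi(x)\le F_n^\phi(x^*)+\eta F_n^\chi(x^*)$. Hence $\rho_\infty(\m_n^{\phi+\eta\chi},\m_n^\phi)\to0$ as $\eta\downarrow0$.

\subsection{Hadamard Spaces}

Along a unit-speed geodesic $\gamma$ in a Hadamard space, the functions $\rho(\gamma_t,y)$ and $\rho(\gamma_t,y)^2-t^2$ are convex. Also, local geodesics are geodesics; see \cite[Chapters II.1 and II.2]{BH}.

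\begin{proof}[Proof of Theorem \ref{bounded}]
\emph{(iii) implies (i).} The function $R^2$ is strictly convex, so $\mu$ has a unique Chebyshev centre $o$. By Theorem \ref{main}, it remains to prove uniqueness for regular $\phi$ with $b_\phi<\infty$.

If $F^\phi(x)<\infty$, then $R(x)\le b_\phi$. The point at fraction $t>0$ of the segment from $x$ to $o$ has $R<b_\phi$, and its criterion is at most $(1-t)F^\phi(x)+tF^\phi(o)$. Thus $v_\phi=\inf F^\phi$. If $\m^\phi$ contains two points, it contains the segment between them, whose midpoint $w$ has $R(w)<b_\phi$. Choose $b\in(R(w),b_\phi)$, and let $\tilde\phi$ be $\phi$ continued beyond $b$ by a tangent line. Then $F^{\tilde\phi}=F^\phi$ near $w$. The points of the segment near $w$ are local, hence global, minimizers of the convex function $F^{\tilde\phi}$. This contradicts (iii).

\emph{The structure of non-unique means.} Suppose (iii) fails for $\phi$. The losses $\phi+\eta t^2$ lie in $\Phi$ and have unique means. By perturbation, these means converge to some $p\in\m^\phi$ along a sequence $\eta\downarrow0$. Take $q\in\m^\phi\setminus\{p\}$, and let $\gamma:[0,L]\to\X$ be the geodesic from $p$ to $q$.

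The convex functions $g_y(t)=\phi(\rho(\gamma_t,y))$ have a constant $\mu$-integral. They are therefore affine for almost every $y$, and by continuity for every $y\in K$. Their slope $s(y)$ is continuous on $K$, and $\int s\,\dd\mu=0$.

If $g_y\not\equiv0$, then $g_y>0$ on $(0,L)$. The inverse of $\phi$ on positive values is concave, so $\rho(\gamma_t,y)$ is both concave and convex in $t$. It is thus affine, with slope $\pm1$ because $\rho(\gamma_t,y)^2-t^2$ is convex. It follows that $s(y)\ne0$, and that $\phi$ is affine with slope $|s(y)|$ on an interval of length $L$ with endpoint $\rho(p,y)$. Moreover $p$ lies on the segment $[y,q]$ if $s(y)>0$, and $q$ lies on $[p,y]$ if $s(y)<0$. Since $R(p)\ge r_*$, some $y\in K$ has $g_y\not\equiv0$. So $s$ takes both signs, each on a set of positive measure.

The affine pieces of $\phi$ have only countably many slopes. Hence $s$ is continuous and non-constant with countable range, and $K$ is disconnected. On a manifold, the set $\{s\ne0\}$ lies on the line through $p$ and $q$. This proves the last two assertions of the theorem.

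\emph{(ii) implies (iii).} We continue to suppose that (iii) fails. Let $\rho(z,p)<L$, and put $e(y)=\rho(z,y)-\rho(p,y)$. If $s(y)>0>s(y')$, the path through $y,p,q,y'$ is a local geodesic, hence a geodesic. The triangle inequality then gives $e(y)+e(y')\ge0$. With $u=\inf\{e(y):y\in K,\ s(y)>0\}$, we obtain $|u|<L$ and $|s|e\ge us$ on $K$. Since $|s(y)|$ is a subgradient of $\phi$ at $\rho(p,y)$, on the event $\{\int s\,\dd\mu_n<0\}$ we have
\[
F_n^\phi(z)-F_n^\phi(p)\ge\int|s|e\,\dd\mu_n\ge u\int s\,\dd\mu_n>L\int s\,\dd\mu_n=F_n^\phi(q)-F_n^\phi(p).
\]
On this event $\rho(p,\m_n^\phi)\ge L$. Perturbation along the same sequence of $\eta$ gives $\Delta_n(\Phi)\ge L$. By the central limit theorem the probability of the event tends to $1/2$, so (ii) fails. Finally, (i) implies (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{continuity}]
\emph{Pinning.} Cover the sphere of radius $\varepsilon$ about $o$ by finitely many balls $B(w_j,c_j/2)$, where $w_j$ lies on the sphere and $c_j$ is its constant in \eqref{light}. Put $g_j=\rho(w_j,\cdot)-c_j/2$ and $h_j=g_j1\{g_j\ge D\}$. If $\rho(x,o)\ge\varepsilon$, the segment $[o,x]$ meets the sphere at a point $x'$ of some ball $B(w_j,c_j/2)$. Where $g_j(y)\ge D(y)$, we have $\rho(x',y)\ge g_j(y)\ge\rho(o,y)$, and convexity gives $\rho(x,y)\ge\rho(x',y)$. So the $h_j$ form a lower $\varepsilon$-net. For large $a$, \eqref{light} and \eqref{recip} give
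\[
\mu\{h_j>a\}\ge T(w_j,a+c_j/2)-T(o,a)\ge\tfrac{c_j}2\,T(o,a-c_j/2).
\]
Thus $(\mathrm S_1)$ holds, and $\mu$ is pinned at $o$. Theorem \ref{main} now shows that (iii) implies (i).

\emph{(i) implies (ii).} Let $\phi_k\to\phi$ as in (ii). For fixed $n$, the sets $\m_n^{\phi_k}$ stay in a ball by locality, and they accumulate only in $\m_n^\phi$. Hence
\[
\limsup_k\rho(x_{\phi_k},x_\phi)\le\Delta_n(\Psi)+\rho_\infty(\m_n^\phi,\{x_\phi\}).
\]
The last term tends to zero almost surely, by the strong law at $x_\phi$ and Lemma \ref{lsc}(iii).

\emph{(ii) implies (iii).} Let $\phi$ be a regular limit with $x=x_\phi\ne o$. Take $c$ from \eqref{light}, and take $A$ from Lemma \ref{tail} with $\varepsilon=\rho(x,o)/2$. Let $z_t$ lie at fraction $t$ of the segment from $x$ to $o$, with $t>0$ so small that $\delta=tc/4\le\varepsilon$.

By (ii), $\phi$ has a neighbourhood $\N$ such that all $\chi\in\N\cap\cone\Psi$ satisfy $\rho(x_\chi,x)\le\delta$ and $\chi(A)\le\phi(A)+1$. Markov's inequality and \eqref{conseq} give
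\[
\chi(s)\,T(x,s+\delta)\le F^\chi(x_\chi)\le C:=2\phi(A)+2.
\]
Therefore $\psi_\N(s)\le C/T(x,s+\delta)$. Put $W=\max\{\rho(x,Y),D+c\}$. By convexity, $\rho(z_t,Y)\le W-tc$. For all $z\in B(z_t,\delta)$ it follows that
\[
\psi_\N(\rho(z,Y))\le C/T(x,W-2\delta).
\]
By \eqref{light}, $\PP(W>a)\le(1+1/c)T(x,a)$. The right-hand side above is a non-decreasing function of $W$, so it is integrable by \eqref{recip} applied at $x$. Thus $F^{\psi_\N}$ is finite on $B(z_t,\delta)$. Since $\phi\le\psi_\N$, dominated convergence shows that $F^\phi$ is continuous there. Finally, $F^\phi(z_t)\le(1-t)v_\phi+tF^\phi(o)$, and $F^\phi(o)\le2\phi(A)$ by \eqref{conseq}. Taking $t$ small shows that $\Psi$ is dominated at $\phi$.
\end{proof}

\subsection{The Common Centre and the Tail Test}

\begin{lemma}\label{spacing}
Let $\X$ be geodesic, let $K$ be unbounded, and let $o\in\X$.
\begin{itemize}
\item[\rm(i)] Some Chebyshev centre of $\mu_n$ lies within distance $\Delta_n^o$ of $o$.
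\item[\rm(ii)] If $\Delta_n^o\to0$ almost surely, then $(\mathrm T_1)$ holds at $o$.
\item[\rm(iii)] If $\Delta_n^o\to0$ in probability, then $T(o,a+1)/T(o,a)\to0$ as $a\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $n^{-1/p}R_n\le(F_n^{t^p})^{1/p}\le R_n$. So the empirical $t^p$-means accumulate at Chebyshev centres as $p\to\infty$, which gives (i).

For $n\ge2$, at least two indices attain the largest distance from a Chebyshev centre. Otherwise a short step towards the farthest observation would decrease $R_n$. By (i), the two largest of $D_1,\dots,D_n$ differ by at most $2\Delta_n^o$.

Write $G=G_1$ and fix $\delta>0$. Let $\tau_j$ be the first $i$ with $D_i>j\delta$, and let $B_j=\{D_{\tau_j}>(j+1)\delta\}$. The variable $D_{\tau_j}$ is independent of $(\tau_j,D_1,\dots,D_{\tau_j-1})$, and this vector determines $B_0,\dots,B_{j-1}$. So the $B_j$ are independent, with probabilities $G((j+1)\delta)/G(j\delta)$. We have $\tau_j\to\infty$, and $2\Delta_{\tau_j}^o>\delta$ on $B_j\cap\{\tau_j\ge2\}$. Under the hypothesis of (ii), the second Borel--Cantelli lemma gives $\sum_j\PP(B_j)<\infty$. Now (ii) follows from
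\[
\int_{(j-1)\delta}^{j\delta}\frac{G(a+2\delta)}{G(a)}\,\dd a\le\delta\,\PP(B_j).
\]
For (iii), take $n=\lceil1/G(a)\rceil$. With probability $nG(a+1)(1-G(a))^{n-1}\sim e^{-1}G(a+1)/G(a)$, one $D_i$ exceeds $a+1$ and the others are at most $a$. On this event $\Delta_n^o\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{all}]
Lipschitz members of $\Phi$ have finite criteria everywhere. Fix the sample, write $\Delta=\Delta_n(\Phi_\mu)$, and take $b\ge3R_n(o)$. Let $\phi\in\Phi$ be Lipschitz and let $z\in\m_n^\phi$. By locality, $z\in\m_n^{\phi+L\kappa_b}$ for every $L>0$. By perturbation, the corresponding population means tend to $x_b$ as $L\to\infty$. Hence $\rho(z,x_b)\le\Delta$, and so $\rho(x_b,\m^\phi)\le2\Delta$. Taking $\phi=\kappa_a+\eta t$ and $\eta\downarrow0$ gives $\rho(x_b,x_a)\le2\Delta$ for every $a\ge0$. This proves (a).

Suppose now that $x_a=o$ for all $a$. By \eqref{mix}, every regular loss has the unique mean $o$. By locality, each $\phi\in\Phi$ has the same empirical means as some Lipschitz member of $\Phi$. Therefore $\Delta_n(\Phi_\mu)=\Delta_n^o$. Part (b) follows from (a) and Lemma \ref{spacing}(ii), and part (c) from Theorem \ref{main}. The last assertion follows from Lemma \ref{test}.
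\end{proof}

\section{Isotropic Densities on Symmetric Spaces and Critical Exponents}\label{sym}

Let $\X=M\times\R^k\times N$ be a non-compact Riemannian product, where $M$ is a compact connected symmetric space and $N$ is a symmetric space of non-compact type \cite{Hel}. Factors may be points. This includes cylinders and all simply connected non-compact symmetric spaces. Put $(E,B)=(\R^k,N)$ if $N$ is not a point, and $(E,B)=(\{0\},\R^k)$ otherwise. Then $\X=M\times E\times B$. Define
\[
\theta=\begin{cases}1&\text{if $M$ and $E$ are points,}\\ 3/2&\text{if $M$ is a point and $E$ is not,}\\ 2&\text{if $M$ is not a point.}\end{cases}
\]
For $d\ge2$, the positive definite $d\times d$ matrices form the space $\R\times SL(d)/SO(d)$, for which $\theta=3/2$.

Let $\mu$ have density $f(\rho(o,\cdot))$ with respect to volume, where $f$ is strictly decreasing. Write $y=(y_M,y_E,y_B)$, and let $|\cdot|$ denote the distance from the corresponding component of $o$, with $o_E=0$. Put $\xi=y_E/\sqrt D$, and write $y_B=\exp_{o_B}(tv)$ with $t\ge0$ and $v$ a unit vector. Let $\sigma$ be the Lebesgue density of the image of volume under $D$. Then $D$ has density $p=f\sigma$ under $\mu$. Constants $c,C>0$ may change from line to line.

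The next lemma shows that, at distance $r$ from $o$, the three components have sizes $1$, $\sqrt r$ and $r$. These sizes produce the three exponents.

\begin{lemma}\label{polar}
There are $r_0$ and finitely many sets $V_j$ of unit vectors such that the following hold for $r\ge r_0$.
\begin{itemize}
\item[\rm(i)] $c\,\sigma(r)\le\sigma(r+u)\le Ce^{Cu}\sigma(r)$ for all $u\ge0$.
\item[\rm(ii)] Given $D=r$, the density of $(y_M,\xi)$ is at most $Ce^{-c|\xi|^2}$, and it is at least $c$ on $\{|\xi|\le2\}$.
\item[\rm(iii)] Given $D=r$ and $(y_M,\xi)$ with $|\xi|\le2$, we have $t\ge r/2$, and each event $\{v\in V_j\}$ has probability at least $c$. For every unit vector $u$ there is a $j$ with $\langle u,v\rangle\le-c$ on $V_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Write the volume of $B$ as $s(t)\,\dd t\,\nu_t(\dd v)$ with probability measures $\nu_t$. Put $g(t)=s(t)/t$ and $w=(y_M,y_E)$. Since $t^2=r^2-|w|^2$, the volume of $\X$ is $r\,g(t)\,\dd r\,\dd w\,\nu_t(\dd v)$. Moreover,
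\begin{equation}\label{rt}
|w|^2/(2r)\le r-t\le|w|^2/r.
\end{equation}
In particular $r-t\le5$ when $|\xi|\le2$ and $r$ is large. If $B$ is Euclidean, then $w$ is bounded, $s$ is a multiple of $t^{k-1}$, and $\nu_t$ is uniform. All three claims follow in this case.

Let $B=N$, of dimension $d\ge2$. The polar Jacobian is
\[
J(t,v)=\prod_{i=1}^{d-1}\frac{\sinh(\lambda_it)}{\lambda_i},
\]
where $\lambda_i=\lambda_i(v)\ge0$, the numbers $-\lambda_i^2$ are the eigenvalues of the Jacobi operator on $v^\perp$, and a factor with $\lambda_i=0$ equals $t$. The function $\Lambda(v)=\sum_i\lambda_i(v)$ is continuous. It is positive because the Ricci curvature is negative. We have $\Lambda\le\partial_t\log J\le\Lambda+(d-1)/t$. Hence $c\le g'/g\le C$ for large $t$, and $g$ is bounded near zero. For large $r$ it follows that
\[
g(t)\le Ce^{-c(r-t)}g(r)\quad(0<t\le r),\qquad g(t)\ge c\,g(r)\quad(r-5\le t\le r).
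\]
With \eqref{rt}, these bounds give (ii) and $\sigma(r)\asymp r^{(\dim E)/2}s(r)$. The latter gives (i).

As $t\to\infty$, $t^{-1}\log J(t,\cdot)\to\Lambda$ uniformly. So $\nu_t$ concentrates near the maximizers of $\Lambda$ on the unit sphere. Decompose $v=\sum_\alpha v_\alpha$ along the irreducible factors of $N$. Then $\Lambda(v)=\sum_\alpha\Lambda_\alpha(v_\alpha)$, where each $\Lambda_\alpha$ is homogeneous of degree one and positive away from zero. A maximizer has no zero component. Indeed, inserting a component of length $\eta$ gains order $\eta$, while renormalizing loses order $\eta^2$. Thus $\int|v_\alpha|^2\,\dd\nu_t\ge c$ for all $\alpha$ and large $t$.

The measure $\nu_t$ is invariant under the isotropy group of each factor, which acts irreducibly on that factor's tangent space and contains minus its identity. So the covariance of $\nu_t$ is block diagonal with scalar blocks, and $\int\langle u,v\rangle^2\,\dd\nu_t\ge c$ for all unit $u$. By symmetry, there is $c_1>0$ with $\nu_t\{\langle u,v\rangle\le-c_1\}\ge c_1$ for all unit $u$ and large $t$. Take a finite $c_1/2$-net $(u_j)$ of the unit sphere and put $V_j=\{v:\langle u_j,v\rangle\le-c_1\}$.
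\end{proof}

\begin{theorem}\label{symm}
In the setting above, the following hold.
\begin{itemize}
\item[\rm(a)] If $(\mathrm T_\theta)$ holds at $o$, then $\Delta_n(\Phi_\mu)=\Delta_n^o\to0$ almost surely.
\item[\rm(b)] If $\theta=1$, then $\Delta_n^o\to0$ almost surely if and only if $(\mathrm T_1)$ holds at $o$.
\item[\rm(c)] Let $f(r)\propto\exp(-\tau r^\beta)$ with $\tau,\beta>0$ define a probability density. If $\beta>\theta$, then $\Delta_n^o\to0$ almost surely. If $\beta\le\theta$, then $\Delta_n^o$ does not tend to zero even in probability.
\end{itemize}
\end{theorem}

\begin{proof}
The exponential map of $B$ does not decrease distances. By Lemma \ref{polar}(iii), for each $x$ there is therefore a $j$ such that
\begin{equation}\label{gain}
\rho(x,y)^2-D^2\ge\rho_M(x_M,y_M)^2-|y_M|^2-2\sqrt D\,\langle x_E,\xi\rangle+cD|x_B|
\end{equation}
whenever $D=D(y)\ge r_0$, $|\xi|\le2$ and $v\in V_j$. Fix finitely many sets $Q_l\subseteq\{|\xi|\le2\}$ of positive measure such that every $x_E$ satisfies $\langle x_E,\xi\rangle\le-c|x_E|$ on some $Q_l$. If $E$ is a point, take the single set $\{0\}$.

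\emph{Proof of (a) and (b).} Let $\rho(x,o)\ge\varepsilon$, and choose $j,l$ for $x$ as above. For $r_1$ large, depending on $\varepsilon$, put
\[
U_{jl}=\{D\ge r_1,\ |y_M|<\varepsilon/8,\ \xi\in Q_l,\ v\in V_j\}.
\]
We claim that $\rho(x,\cdot)^2-D^2\ge cD^{2-\theta}$ on $U_{jl}$, with $c$ depending on $\varepsilon$ but not on $x$. For $\theta\in\{1,3/2\}$ this is immediate from \eqref{gain}. Let $\theta=2$. If $|x_M|\ge\varepsilon/2$, the $M$-terms contribute at least $\varepsilon^2/8$ and the others are non-negative. Otherwise $|x_E|+|x_B|\ge\varepsilon/2$, and the right-hand side of \eqref{gain} is at least $c\varepsilon\sqrt D-\varepsilon^2/64$. The claim follows.

Consequently $\rho(x,\cdot)^\theta\ge D^\theta+c'$ on $U_{jl}$ for some $c'>0$. The functions $(D^\theta+c')^{1/\theta}1_{U_{jl}}$ thus form a lower $\varepsilon$-net. By Lemma \ref{polar}, $\PP(Y\in U_{jl}\mid D=r)\ge c$ for $r\ge r_1$. This proves $(\mathrm S_\theta)$. Under $(\mathrm T_\theta)$, Lemma \ref{test} shows that $\mu$ is pinned at $o$, and \eqref{recip} gives a finite first moment.

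To identify the ramp means we use the reflection of \cite[Theorem 6.2]{ABM}. For $x\ne o$, the geodesic symmetry at a midpoint of $o$ and $x$ exchanges these points and preserves volume. Hence
\[
F^{\kappa_a}(x)-F^{\kappa_a}(o)=\int_{\{D<\rho(x,\cdot)\}}\bigl[\kappa_a(\rho(x,\cdot))-\kappa_a(D)\bigr]\bigl[f(D)-f(\rho(x,\cdot))\bigr]\,\dd\mathrm{vol}.
\]
The integrand is non-negative. It is positive on the open set $\{\rho(x,\cdot)>\max(a,D)\}$, which is non-empty by the claim. So every ramp has the unique mean $o$, and Theorem \ref{all}(c) gives (a). Part (b) follows from (a) and Lemma \ref{spacing}(ii).

\emph{Proof of (c) for $\beta>\theta$ and for $\beta\le1$.} Let $\beta>\theta$, fix $\delta>0$, and put $r=z^{1/\theta}$. For large $z$ we have $(z+\delta)^{1/\theta}\ge r+s$, where $s=cr^{1-\theta}$. By Lemma \ref{polar}(i), $p(u+s)\le C\exp(-\tau\beta r^{\beta-1}s)\,p(u)$ for $u\ge r$. Therefore $G_\theta(z+\delta)/G_\theta(z)\le C\exp(-cz^{\beta/\theta-1})$, and (a) applies. If $\beta\le1$, then $p(r+1)\ge c\,p(r)$ for large $r$, and Lemma \ref{spacing}(iii) rules out convergence in probability.

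\emph{Proof of (c) for $1<\beta\le\theta$.} We construct an event on which the outermost observations all pull the Chebyshev centre in one direction. Let $r$ be large, and put $\ell=r^{1-\beta}$ and $q=r\ell$. Then $\ell\to0$ and $q\ge1$, and $q\ge\sqrt r$ if $\theta=3/2$. Lemma \ref{polar}(i) gives $\PP(D>r)\le C\ell p(r)$ and
\begin{equation}\label{dens}
p(r+u\ell)\ge c\,p(r)\quad(0\le u\le1),\qquad p(r-u\ell)\le Ce^{Cu}p(r)\quad(r_0\le r-u\ell\le r).
\end{equation}

We define finitely many \emph{targets} inside the shell $\{r\le D\le r+\ell\}$.
\begin{itemize}
\item If $\theta=3/2$, put $\varepsilon=1$. For each $j$ there is a target given by $v\in V_j$, $|\xi|\le2$ and $\xi_1\ge1$.
\item If $\theta=2$, choose $\varepsilon\le1$ and $m\in M$ with $|m|=4\varepsilon$. We take $\varepsilon$ so small that the ball of radius $6\varepsilon$ about $o_M$ is convex and that squared distances from its points are convex on it. For each $j,l$ there is a target given by $v\in V_j$, $\xi\in Q_l$ and $\rho_M(y_M,m)<\varepsilon$.
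\end{itemize}
Each target has measure at least $c\ell p(r)$, by Lemma \ref{polar} and \eqref{dens}.

From any $x$ with $\rho(x,o)\le\varepsilon$, a small move strictly decreases the distance to all points of all targets. For $\theta=3/2$, increase the first coordinate of $x_E$, which is at most $1$, whereas that of $y_E$ is at least $\sqrt r$. For $\theta=2$, move $x_M$ towards $m$, and use convexity together with $\rho_M(m,y_M)<\varepsilon<\rho_M(x_M,y_M)$.

For a constant $C_0$ to be chosen below, let
\[
Z_r=\bigl\{y:D^2+C_0q\,(1+|y_E|/\sqrt r)\ge r^2\bigr\}.
\]
This set contains $\{D\ge r\}$, and it misses $\{D<r_0\}$ for large $r$. A point of $Z_r$ with $D=r-u\ell$, $u\ge0$, has $r^2-D^2\ge uq$, and hence $|\xi|\ge u/C_0-1$. By Lemma \ref{polar}(ii) and \eqref{dens},
\[
\mu(Z_r)\le C\ell p(r)\Bigl(1+\int_0^\infty e^{Cu-c(u/C_0-1)_+^2}\,\dd u\Bigr)\le C'\ell p(r).
\]

Let $n=\lceil1/(\ell p(r))\rceil$, which tends to infinity with $r$. Let $\Omega_r$ be the event that every one of $X_1,\dots,X_n$ that lies in $Z_r$ lies in a target, and that every target contains one of them. The first requirement has probability at least $(1-2C'/n)^n$. Given it, the observations remain independent, and each hits a given target with probability at least $c/n$. Assigning disjoint blocks of indices of equal size to the targets shows that $\liminf_{r\to\infty}\PP(\Omega_r)>0$.

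Suppose that $\Omega_r$ occurs and that $x$ is a Chebyshev centre of $\mu_n$ with $\rho(x,o)\le\varepsilon$. Then $R_n(x)^2\le R_n(o)^2\le(r+\ell)^2\le r^2+3q$. Apply \eqref{gain} to an observation in the target whose indices are chosen for $x$. If $\theta=3/2$, use also $\sqrt r\,|x_E|\le q$. In both cases we obtain
\[
R_n(x)^2\ge r^2-Cq,\qquad\sqrt r\,|x_E|+r|x_B|\le Cq.
\]
By the triangle inequality in each factor, every observation $y$ then satisfies
\[
\rho(x,y)^2\le D^2+Cq\,(1+|y_E|/\sqrt r).
\]
The constants in the last two displays do not depend on $C_0$. We fix $C_0$ larger than their sum. Then every observation farthest from $x$ lies in $Z_r$, and hence in a target. The small move described above decreases $R_n$, a contradiction. By Lemma \ref{spacing}(i), $\Delta_n^o\ge\varepsilon$ on $\Omega_r$.
\end{proof}

The Gaussian density on a cylinder has a common centre and passes $(\mathrm T_1)$, yet the uniform law fails for it. So the two necessary conditions in Theorem \ref{all}(b) are not sufficient without an assumption such as $(\mathrm S_1)$.

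\section{Discussion and Open Problems}\label{disc}

Three questions remain. First, for $\theta>1$ we have found the exact threshold among the densities $\exp(-\tau r^\beta)$, but not a necessary and sufficient test for arbitrary radial profiles. Second, a measure of full support on a compact symmetric space is not pinned, because every point is a Chebyshev centre. Theorem \ref{main} therefore does not cover steep sequences in that setting. Third, our results are qualitative. Rates for $\Delta_n(\Phi_\mu)$ would have to combine the fluctuations of the bulk of the sample with those of its extremes, and a quantitative form of Lemma \ref{tail} is a natural starting point.

\end{document}
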